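# SHARP BOUNDS ON THE FIT OF BAYES MODELS THAT REPRODUCE A PARTIAL POSTERIOR FOR LOCATION

Claude

*Autonomous unpublished manuscript*

Lindley asked whether the Doksum–Lo posterior of a location parameter given a robust estimate is the full sample posterior in some model. We determine how well such a model can fit the data when the working error density has a Lipschitz logarithm and the posteriors must agree on almost all samples without ties. Take the median, odd sample sizes and a symmetric working density. Then every exchangeable model of this kind has marginal likelihood at most $\exp\{-(c+o(1))n^2\}$ on i.i.d. data with a bounded density and suitable moments. The constant $c>0$ is explicit and is attained. For Dirichlet priors with a regular base distribution, the bound produces a critical total mass. Below it, an arbitrarily small change in total variation makes the posteriors agree for all large odd $n$. Above it, every prior that achieves agreement is singular to the Dirichlet prior. In the logistic case the critical mass is 2.

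*Key words and phrases.* Partial posterior, exchangeability, marginal likelihood, sample median, Dirichlet prior, Hardy inequality.

## 1. Introduction

Diaconis and Freedman (1986) showed that a Dirichlet prior on the error distribution can make the posterior of a location parameter inconsistent. Doksum and Lo (1990) recovered consistency and asymptotic normality by conditioning on a robust estimate $T_n$ in place of the sample. The method has since been developed by Lewis, MacEachern and Lee (2021), Miller (2021) and Luciano, Robert and Ryder (2023).

Remark 2.3 of Doksum and Lo records Lindley's question of whether some model has this partial posterior as its ordinary posterior. Their answer is that the two are approximately equal when $T_n$ is the maximum likelihood estimate for the working model and that model generates the data. We ask how far this answer can be improved, to uniform or to exact agreement.

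Monahan and Boos (1992) study which likelihoods give valid posteriors, and Schennach (2005) obtains a pseudolikelihood as a limit of nonparametric Bayes procedures. McAlinn and Takanashi (2026) characterize when a single loss-based update is Bayesian, and stress that an update does not determine a marginal likelihood. The idea closest to ours is due to Diaconis and Zabell (1982): one distribution can be reached from another by conditioning in a larger space exactly when their density ratio is bounded. We know of no earlier bound on the fit of a model that answers Lindley's question.

Our argument starts from the fact that a large change of posterior needs an improbable observation. An exchangeable model must allow for this in every ordering of the sample. Any ordinary sample can be ordered so that its running median swings from side to side, and the swing at size $k$ has a probability exponentially small in $k$. This is the source of the exponent $n^2$. We show that the worst ordering determines the best possible log marginal likelihood up to $O(n\log n)$.

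Section 2 gives this bound, evaluates it for the median and treats approximate agreement. Section 3 finds the critical mass for Dirichlet priors. Section 4 contains four lemmas and the remaining proofs.

## 2. Bounds for arbitrary exchangeable models

The following assumptions hold throughout.

- The prior density $\pi$ of $\theta$ is positive, continuous and bounded.
- The working error distribution $F$ has a positive density $f$, and $\log f$ is Lipschitz with constant $L$. This covers the Cauchy, logistic and Laplace distributions, but not the normal.
- The estimate $T_n$ is Borel, symmetric in its arguments and translation equivariant, and it lies between the smallest and largest observations.
- Sample sizes run through $1,1+s,1+2s,\dots$, where $s=1$ or $2$.

Write $X^n=(X_1,\dots,X_n)$. For a sample from $F$, the density of $T_n$ is

$$
q_n(t)=\int\prod_{i=1}^n f\bigl(t+u_i-T_n(u)\bigr)\,du_2\cdots du_n,\qquad u_1=0. \tag{2.1}
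$$

Hence $q_n$ is positive and bounded, and $\log q_n$ is $nL$-Lipschitz. The partial posterior is

$$
\pi(\theta\mid T_n)=\frac{\pi(\theta)q_n(T_n-\theta)}{z_n(T_n)},\qquad z_n=\pi*q_n\le\sup\pi. \tag{2.2}
$$

An *exchangeable model* is any law $P$ for $(\theta,X_1,X_2,\dots)$ under which $\theta$ has density $\pi$ and the $X_i$ are exchangeable given $\theta$. It is the *location model with prior $\Lambda$* if a random distribution $\Gamma\sim\Lambda$ is independent of $\theta$ and, given $(\theta,\Gamma)$, the $X_i-\theta$ are i.i.d. $\Gamma$. The *marginal likelihood* $m_n$ is the density of the absolutely continuous part of the law of $X^n$.

Let $\Delta_n$ be the event that $X^n$ has no ties. A model *matches at $n$* if $m_n>0$ a.e. and, $P$-a.s. on $\Delta_n$, the conditional density of $\theta$ given $X^n$ is (2.2). Positivity prevents agreement from being obtained by a choice of version on a null set.

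The data are actually i.i.d. from a distribution $H$. We assume that

$$
H\text{ has a bounded density }h\text{ and a finite absolute moment of some positive order.} \tag{2.3}
$$

### 2.1. A general bound

Put

$$
\rho_n(a)=\sup_t\frac{q_{n+s}(t+a)}{q_n(t)}\in[1,\infty].
$$

Since $\rho_n(a)\le e^{(n+s)L|a-b|}\rho_n(b)$, this function is finite everywhere or nowhere. Define $R_1=1$ and

$$
R_n(x)=\max_y\prod_{k<n}\rho_k\bigl(T_{k+s}(y^{k+s})-T_k(y^k)\bigr), \tag{2.4}
$$

where $y$ runs over the reorderings of $x$ and $k$ over the sample sizes below $n$. The function $R_n$ is symmetric and translation invariant.

**THEOREM 2.1.** *Let $H$ satisfy (2.3).*

(a) *If an exchangeable model matches at every $n$, then every $\rho_n$ is finite and*

$$
\log m_n(X^n)\le-\log R_n(X^n)+O(n\log n)\quad\text{a.s. }[H].
$$

(b) *If every $\rho_n$ is finite, the bound is attained. There is a prior $\Lambda$, not depending on $\pi$ or $H$, whose location model matches at every $n$ and satisfies*

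$$
\log m_n(X^n)=-\log R_n(X^n)+O(n\log n)\quad\text{a.s. }[H]
$$

*whenever the sequence $T_n$ is bounded a.s. $[H]$.*

The proof is in Section 4.

### 2.2. The sample median

By *the median case* we mean that $s=2$, $T_n$ is the sample median and $F$ is symmetric about zero. Let

$$
\psi=-\log\{F(1-F)\},\qquad \kappa(a)=\sup_t\{\psi(t)-\psi(t+a)\},
$$

$$
\omega(a)=\sup_{|t-t'|\le a}|\log f(t)-\log f(t')|.
$$

Since $\psi$ is even and strictly increasing on $[0,\infty)$, we have $\kappa(a)=\sup_{u\ge0}\{\psi(u+|a|)-\psi(u)\}$. Thus $\kappa$ is even and is positive away from zero. Both $\kappa$ and $\omega$ are subadditive and nondecreasing on $[0,\infty)$. Moreover,

$$
\kappa(a)\le\omega(|a|)\le L|a|,
$$

because a shift increases only one of $F$ and $1-F$, and by a factor of at most $e^{\omega(|a|)}$. In particular, $\kappa$ is $L$-Lipschitz. For a distribution $G$, put

$$
w_G(u)=G^{-1}(1-u)-G^{-1}(u),\qquad c(G)=\int_0^{1/2}u\,\kappa(w_G(u))\,du. \tag{2.5}
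$$

**THEOREM 2.2.** *In the median case, let $H$ satisfy (2.3) and $\int\omega(|x|)\,dH<\infty$. Then $0<c(H)<\infty$, and every exchangeable model that matches at all large odd $n$ satisfies*

$$
\limsup_{n\to\infty}n^{-2}\log m_n(X^n)\le-c(H)\quad\text{a.s. }[H].
$$

*One location model matches at every odd $n$ and has $n^{-2}\log m_n(X^n)\to-c(H)$ a.s. for every such $H$.*

The proof is in Section 4. For Cauchy $F$ we have $\omega(a)\le2\log(1+a)$, so (2.3) is the only condition on $H$. For standard logistic $F$ we have $\psi'=2F-1$ and $\kappa(a)=|a|$. Then $c(G)$ equals

$$
\int_0^{1/2}u\,w_G(u)\,du=\frac12\int\min\{G(x),1-G(x)\}^2\,dx. \tag{2.6}
$$

**REMARK 2.1.** The loss occurs even when the working model is correct. If $F=H$ is standard logistic, then $c(H)=\log2-\frac12$. By comparison, $\log m_n$ is $O(n)$ for the Cauchy location model and $O(n\log n)$ for a Dirichlet prior with Cauchy base distribution.

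### 2.3. Approximate agreement

Let $e_n(K)$ be the $P$-essential supremum, over samples in $[-K,K]^n$ without ties, of the total variation distance between the full posterior and (2.2).

**THEOREM 2.3.** *In the median case, let $H$ satisfy (2.3) and let $P$ be any exchangeable model.*

(a) *If $e_n(K)\to0$ for every $K$, then $n^{-1}\log m_n(X^n)\to-\infty$ a.s. $[H]$.*

(b) *If $0<\beta<1$ and $e_n(K)=O(\exp(-n^\beta))$ for every $K$, then*

$$
\limsup_{n\to\infty}n^{-1-\beta}\log m_n(X^n)\le-\frac1{2+2\beta}\quad\text{a.s. }[H].
$$

(c) *For each $\beta\in(0,1)$, one location model satisfies the hypothesis of* (b) *and attains the bound as a limit for every such $H$.*

PROOF OF (a) AND (b). Fix $\delta\in(0,1)$. Choose $K$, $\eta>0$ and compact intervals $I,J\subset[-K,K]$ that are more than $2\eta$ apart and each have $H$-probability above $(1-\delta)/2$.

The laws $q_n$ converge weakly to the point mass at zero, so $z_n$ is bounded below on $[-K,K]$ uniformly in $n$. Apply Hoeffding's inequality to the median. It shows that, $P$-a.s. on samples in $[-K,K]^k$ without ties,

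$$
P(|\theta-T_k|>\eta\mid X^k)\le\varepsilon_k:=e_k(K)+Ce^{-k/C}.
$$

Let $V_k$ be the event that $X^k$ has no ties and its coordinates fall successively in $I,J,J,I,I,J,J,\dots$. On $V_k$ the median lies in the same interval as $X_k$. If $U$ is the closed $\eta$-neighborhood of the other interval, then

$$
(1-\varepsilon_{k+2})P(V_{k+2})\le P(\theta\in U,V_{k+2})\le P(\theta\in U,V_k)\le\varepsilon_kP(V_k).
$$

Let $A_n$ be the event that $X^n$ has no ties and has at least $(1-\delta)n/2$ points in each of $I$ and $J$. Let $k_n$ be the largest odd integer not exceeding $(1-\delta)n-1$. Each coordinate lies in $I$, in $J$ or in neither, so exchangeability gives $P(A_n)\le3^nP(V_{k_n})$.

Under $H$, the event $A_n$ occurs for all large $n$ a.s., and

$$
E_H\Bigl[1_{A_n}m_n(X^n)\Big/\prod h(X_i)\Bigr]\le P(A_n).
$$

Markov's inequality and the Borel–Cantelli lemma now give

$$
\log m_n(X^n)\le\sum_{k<k_n,\ k\text{ odd}}\log\varepsilon_k+O(n)\quad\text{a.s. }[H].
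$$

This proves (a). Since $\sum_{k<r,\ k\text{ odd}}k^\beta\sim r^{1+\beta}/(2+2\beta)$, letting $\delta\to0$ proves (b). □

Part (c) is proved in Section 4.

**REMARK 2.2.** The approximation of Doksum and Lo concerns typical samples and is not contradicted. Part (a) shows that no exchangeable model with $\log m_n=O(n)$ can make it uniform over bounded samples.

## 3. A critical total mass for Dirichlet priors

Let $\mathbf D(M\alpha)$ be the Dirichlet prior with total mass $M$ and base distribution $\alpha$. In the proof of their Theorem 3.1, Doksum and Lo obtain (2.2), with $F=\alpha$, by conditioning on $T_n$ and $\Delta_n$ under this prior. We ask whether one could keep the whole sample and change the prior slightly instead.

Assume that

$$
\alpha\text{ has a positive bounded density }\alpha'\quad\text{and}\quad\int\omega(|y|)\,d\alpha(y)<\infty. \tag{3.1}
$$

For probability distributions $G\ll\alpha$, put $\chi(G)=\int(dG/d\alpha)^2\,d\alpha$. Define

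$$
M_*=\inf_{G:\,\chi(G)<\infty}\frac{\chi(G)}{2c(G)}. \tag{3.2}
$$

**THEOREM 3.1.** *In the median case, assume (3.1). Then $0<M_*<\infty$.*

(a) *If $M<M_*$ and $\varepsilon>0$, there is a prior within total variation distance $\varepsilon$ of $\mathbf D(M\alpha)$ whose location model matches at all large odd $n$.*

(b) *If $M>M_*$, every prior whose location model matches at all large odd $n$ is singular to $\mathbf D(M\alpha)$.*

The proof is in Section 4. We do not decide the case $M=M_*$.

**PROPOSITION 3.1.** *If $F=\alpha$ is standard logistic, then $M_*=2$. If $F=\alpha$ is standard Cauchy, then $M_*>3/2$.*

PROOF. Regard $U=\min(G,1-G)$ as a function of $v=\alpha((-\infty,x])$. Then $U(0)=U(1)=0$ and $\chi(G)=\int_0^1U'^2\,dv$. For a positive, smooth, concave $\phi$ on $(0,1)$, we have the Hardy inequality

$$
\int_0^1U'^2\,dv\ge\int_0^1(-\phi''/\phi)\,U^2\,dv.
$$

For compactly supported $U$ this follows by expanding $\int(U'-U\phi'/\phi)^2\ge0$. The general case follows by approximation and Fatou's lemma.

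In the logistic case $dx=dv/\{v(1-v)\}$. Taking $\phi=v(1-v)$ and using (2.6) gives $\chi(G)\ge4c(G)$. Equality holds when $dG/d\alpha=2|1-2v|$, for which $U=2v(1-v)$.

For the Cauchy case, let $\pi$ denote the usual constant. Put $t=\tan(\pi y/2)$ with $|y|<1$. Since $\cos(\pi y/2)\le1-y^2$,

$$
|\psi'(t)|=\frac4\pi\,\frac{|y|\cos^2(\pi y/2)}{1-y^2}\le\frac4\pi|y|(1-y^2)<\frac12.
$$

Hence $c(G)\le\frac14\int U^2\,dx$ by (2.6). Now $dx=\pi\,dv/\sin^2(\pi v)$, and $\phi=\sqrt{\sin\pi v}$ satisfies $-\phi''/\phi\ge\pi^2/(4\sin^2\pi v)$. Thus $\chi(G)\ge(\pi/4)\int U^2\,dx\ge\pi c(G)$, and $M_*\ge\pi/2$. □

**REMARK 3.1.** The prior in the Diaconis–Freedman counterexample has Cauchy $\alpha$ and $M=1$, so it is below the threshold. An arbitrarily small change in that prior turns the full posterior into the consistent Doksum–Lo posterior at all large odd $n$. Sensitivity of posteriors to small changes of prior is studied by Owhadi, Scovel and Sullivan (2015). Part (b) shows that it has limits when one change must work for all large sample sizes.

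## 4. Proofs

The first lemma is a quantitative, sequential form of the Diaconis–Zabell condition. Let $\bar R_N(K)$ be the supremum of $R_N$ over $[-K,K]^N$.

**LEMMA 4.1.** *Suppose that an exchangeable model matches at every $n\ge N$. Then $\rho_n$ is finite for $n\ge N$. There is a constant $C$ such that, for $n\ge N$ and $K\ge1$,*

$$
E_P\bigl[R_n(X^n);\ \Delta_n,\ X^n\in[-K,K]^n\bigr]\le\bar R_N(K)\,(CKn^2)^n.
$$

PROOF. Let $\mu_n(dx)$ be the restriction of $P(X^n\in dx,\Delta_n)/z_n(T_n(x))$ to $[-K,K]^n$. This measure is finite, nonzero and symmetric. On $\Delta_n\cap\{X^n\in[-K,K]^n\}$, the law of $(\theta,X^n)$ is $\pi(\theta)q_n(T_n-\theta)\,d\theta\,\mu_n(dx)$. These events decrease in $n$. Hence, for Borel $B\subset\mathbb R^n$,

$$
\int_{B\times\mathbb R^s}q_{n+s}(T_{n+s}-\theta)\,d\mu_{n+s}\le\int_Bq_n(T_n-\theta)\,d\mu_n\le1. \tag{4.1}
$$

This holds for almost every $\theta$, and so for every $\theta$ by continuity.

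Cut $[-K,K]$ into at most $3Kn$ intervals of length at most $1/n$. Take any two of them, $I$ and $J$, possibly equal, and points $u\in I$, $v\in J$. Set

$$
B_I=B\cap\{T_n\in I\},\qquad A=(B_I\times\mathbb R^s)\cap\{T_{n+s}\in J\}.
$$

By (4.1), the Lipschitz property and $n+s\le3n$,

$$
q_{n+s}(v-\theta)\,\mu_{n+s}(A)\le e^{4L}q_n(u-\theta)\,\mu_n(B_I)\quad\text{for all }\theta.
$$

Therefore $\rho_n(v-u)\mu_{n+s}(A)\le e^{4L}\mu_n(B_I)$. Since $\mu_{n+s}\ne0$, the function $\rho_n$ is finite. On $A$ we have $\rho_n(T_{n+s}-T_n)\le e^{6L}\rho_n(v-u)$. Summing over $I$ and $J$ gives

$$
\int_{B\times\mathbb R^s}\rho_n(T_{n+s}-T_n)\,d\mu_{n+s}\le3e^{10L}Kn\,\mu_n(B). \tag{4.2}
$$

The last inequality in (4.1), used with one $\theta$ in each interval, gives $\mu_N(\mathbb R^N)\le3KNe^L/q_N(0)$.

Iterating (4.2), we find that the product in (2.4) for the given ordering has $\mu_n$-integral at most $\bar R_N(K)(CKn)^n$. By symmetry the same holds for each of the $n!\le n^n$ orderings. Bound their maximum by their sum and use $z_n\le\sup\pi$. □

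To attain the bound we mix uniform distributions on finite sets, like the urns of Diaconis and Freedman (1980). For a finite measure $\Lambda$ on distributions, its *$n$th density* is the density, if it exists, of $\int\Gamma^n\,\Lambda(d\Gamma)$ restricted to samples without ties.

Suppose that $\Gamma$ is the empirical distribution of a point of $\mathbb R^k$ with symmetric, possibly unnormalized, density $v_k$. Then the $n$th density is zero for $n>k$, and for $n\le k$ it is

$$
\frac{k!}{(k-n)!\,k^n}\int v_k(x,y)\,dy. \tag{4.3}
$$

Let $g$ be the standard Cauchy density and put $g_n(x)=\int\prod_ig(x_i-t)\,dt$. This function is symmetric and translation invariant, and $\int g_{n+s}(x,y)\,dy=g_n(x)$. The coordinates used in (2.1) show that $\int q_n(T_n(x))g_n(x)\,dx=1$. Restricting $t$ to $[0,1]$ gives

$$
g_n(x)\ge\prod_i\{10(1+x_i^2)\}^{-1}. \tag{4.4}
$$

Set

$$
\gamma_n=(5n)^{-n},\qquad \ell_n(x)=\gamma_n\,q_n(T_n(x))\,g_n(x)/R_n(x).
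$$

Since $\gamma_k/\gamma_n\le(5k)^{n-k}$ for $k>n$,

$$
\sum_{k>n}\frac{k^{k-n}}{(k-n)!}\,\frac{\gamma_k}{\gamma_n}\le e^{1/5}-1<\frac14. \tag{4.5}
$$

**LEMMA 4.2.** *Suppose that every $\rho_n$ is finite. Let $\Lambda_0$ be a finite measure, possibly zero, with $n$th density $\sigma_n\le\ell_n/4$ for all $n\ge N$. Then there is a measure $\Lambda_1$ of mass at most $\sum_{k\ge N}5^{-k}/k!$ such that the location model with prior proportional to $\Lambda_0+\Lambda_1$ matches at every $n\ge N$. For these $n$,*

$$
m_n=C\gamma_n\,z_n(T_n)\,g_n/R_n, \tag{4.6}
$$

*with $C>0$ independent of $n$.*

PROOF. If $a=T_{n+s}(x,y)-T_n(x)$, then

$$
q_{n+s}(T_{n+s}(x,y))\le\rho_n(a)\,q_n(T_n(x)),\qquad R_{n+s}(x,y)\ge\rho_n(a)R_n(x).
$$

It follows that $\int\ell_k(x,y)\,dy\le(\gamma_k/\gamma_n)\ell_n(x)$ for $k>n$.

Take symmetric versions of $\sigma_n$ that satisfy the assumed bound everywhere. Consider the equations

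$$
\phi_n(x)=1-\frac{\sigma_n(x)}{\ell_n(x)}-\frac1{\ell_n(x)}\sum_{k>n}\frac{k^{k-n}}{(k-n)!}\int(\phi_k\ell_k)(x,y)\,dy,\qquad n\ge N.
$$

By (4.5), the right side maps the set of sequences of symmetric Borel functions with values in $[0,1]$ into itself. It is also a contraction in the supremum norm over $n$ and $x$. So a solution exists.

Let $\Lambda_1$ be the sum over $k\ge N$ of the measures generated by $v_k=(k^k/k!)\phi_k\ell_k$. Since $R_k\ge1$, we have $\int v_k\le5^{-k}/k!$. By (4.3), the $n$th density of $\Lambda_0+\Lambda_1$ is exactly $\ell_n$. The joint density of $(\theta,X^n)$ on $\Delta_n$ is therefore a fixed multiple of

$$
\pi(\theta)\ell_n(x-\theta)=\pi(\theta)\,q_n(T_n(x)-\theta)\,\gamma_ng_n(x)/R_n(x).
$$

This gives both (2.2) and (4.6). □

PROOF OF THEOREM 2.1. Suppose that $H$ has a moment of order $\delta>0$, and put $K_n=n^{1/\delta}$. Almost surely, $X^n\in[-K_n,K_n]^n$ for all large $n$. Lemma 4.1 with $N=1$ gives

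$$
E_H\left[\frac{m_n(X^n)R_n(X^n)}{\prod h(X_i)};\ X^n\in[-K_n,K_n]^n\right]\le(CK_nn^2)^n.
$$

Since $h$ is bounded, Markov's inequality and the Borel–Cantelli lemma prove (a).

For (b), use Lemma 4.2 with $N=1$ and $\Lambda_0=0$. By (4.4), $\log g_n(X^n)\ge-O(n)$ a.s. Since $T_n$ lies in the range of the sample,

$$
z_n(t)\ge F([-1,1])^n\min_{|\theta-t|\le1}\pi(\theta).
$$

When $T_n$ stays bounded, (4.6) therefore gives the reverse of the inequality in (a). □

From here on we are in the median case. For $x\in\mathbb R^n$, let $w_j(x)=x_{(n+1-j)}-x_{(j)}$, and let $[x]_K$ be $x$ with each coordinate clipped to $[-K,K]$. Put $\zeta_K(y)=\omega(|y|)1\{|y|>K\}$.

**LEMMA 4.3.** *Every $\rho_n$ is finite, and the following hold.*

(i) *For all $x\in\mathbb R^n$ and $K>0$,*

$$
\log R_n(x)\le\sum_{j<n/2}(j-1)\kappa\bigl(w_j([x]_K)\bigr)+(1+LK)n+2\sum_{i\le i'}\min\{\zeta_K(x_i),\zeta_K(x_{i'})\}.
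$$

(ii) *If the empirical distributions of $x^{(n)}\in\mathbb R^n$ converge weakly to $G$, then $\liminf n^{-2}\log R_n(x^{(n)})\ge c(G)$.*

PROOF. The formula for the density of the median gives

$$
\frac{q_{2j+1}(t+a)}{q_{2j-1}(t)}=\frac{2(2j+1)}j\,\frac{f(t+a)}{f(t)}\,e^{-\psi(t+a)}\,e^{(j-1)\{\psi(t)-\psi(t+a)\}}. \tag{4.7}
$$

Since $e^{-\psi}\le1/4$,

$$
\log\rho_{2j-1}(a)\le1+\omega(|a|)+(j-1)\kappa(a). \tag{4.8}
$$

Evaluating (4.7) at each fixed $t$ gives the corresponding lower limit, so $j^{-1}\log\rho_{2j-1}\to\kappa$ pointwise. These functions are $3L$-Lipschitz, so the convergence is locally uniform.

For a given ordering, let $a_j$ be the change in the median between sizes $2j-1$ and $2j+1$. Both medians lie in $[x_{(j)},x_{(n+1-j)}]$. Hence

$$
|a_j|\le w_j(x)\le w_j([x]_K)+2\xi_j,
$$

where $\xi_j$ is the $j$th largest of the numbers $|x_i|1\{|x_i|>K\}$. By (4.8), subadditivity and $\kappa\le\omega$,

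$$
\log\rho_{2j-1}(a_j)\le1+2LK+(j-1)\kappa\bigl(w_j([x]_K)\bigr)+2j\omega(\xi_j).
$$

Now $\sum_{j\le n}j\omega(\xi_j)=\sum_{i\le i'}\min\{\zeta_K(x_i),\zeta_K(x_{i'})\}$. Summing over $j<n/2$ proves (i).

For (ii), order the sample as follows. When $j$ is odd, the first $2j-1$ terms are the $j$ smallest and the $j-1$ largest observations. When $j$ is even, they are the $j-1$ smallest and the $j$ largest. These sets are nested. Their medians are $x_{(j)}$ and $x_{(n+1-j)}$, respectively, so $w_{j+1}\le|a_j|\le w_j$.

With $j=\lceil nu\rceil$, it follows that $|a_j|\to w_G(u)$ for almost every $u\in(0,1/2)$. Thus

$$
n^{-1}\log\rho_{2j-1}(a_j)\to u\,\kappa(w_G(u)).
$$

The terms are nonnegative, and Fatou's lemma proves (ii). □

PROOF OF THEOREM 2.2. Let $H_K$ be the law of a clipped observation. The last sum in Lemma 4.3(i) is at most $n\sum_i\zeta_K(x_i)$. So Lemma 4.3, bounded convergence and the strong law give, almost surely,

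$$
c(H)\le\liminf\frac{\log R_n(X^n)}{n^2}\le\limsup\frac{\log R_n(X^n)}{n^2}\le c(H_K)+2\int\zeta_K\,dH.
$$

Thus $c(H)$ is finite, and it is positive because $H$ is continuous. Since $c(H_K)\le c(H)$, letting $K\to\infty$ shows that $n^{-2}\log R_n(X^n)\to c(H)$ a.s. The sample medians are a.s. bounded, so Theorem 2.1 gives both the attainment and the bound for models that match at every odd $n$.

Suppose that matching starts only at $N$. Repeat the proof of Theorem 2.1(a) with

$$
K_n=\min\bigl(n^{1/\delta},\ \sup\{K:\omega(K)\le n\}\bigr).
$$

The moment conditions still give $X^n\in[-K_n,K_n]^n$ for all large $n$. By (4.8), the extra term $\log\bar R_N(K_n)$ is $O(n)$. □

PROOF OF THEOREM 2.3(c). Put $\tau_k=\exp(-\sum_{j<k,\ j\text{ odd}}j^\beta)$. Take the prior proportional to the sum of the measures generated by

$$
v_k=(k^k/k!)\,\gamma_k\tau_k\,q_k(T_k)\,g_k.
$$

Compute the joint density of $(\theta,X^n)$ on $\Delta_n$ by (4.3), omitting the fixed normalizing constant. The term $k=n$ is (2.2) multiplied by $\gamma_n\tau_nz_n(T_n)g_n$. By (4.5) and $z_k\le\sup\pi$, the remaining terms have total $\theta$-integral at most $(\sup\pi)\gamma_n\tau_{n+2}g_n/4$.

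Since $z_n$ is bounded below on compact sets uniformly in $n$, we get $e_n(K)=O(\tau_{n+2}/\tau_n)=O(\exp(-n^\beta))$. By (4.4), also $\log m_n(X^n)\ge\log\tau_n-O(n\log n)$ a.s. Together with (b), this gives the limit. □

We turn to the Dirichlet prior and assume (3.1). Let $Y_1,Y_2,\dots$ be i.i.d. $\alpha$. For a set $S$ of $n$ positive integers, write $Y_S=(Y_i)_{i\in S}$ and $\|S\|=\sum_{i\in S}i\ge n^2/2$. We use repeatedly that

$$
u_i=o(i)\quad\Longrightarrow\quad\sum_{i\in S}u_i=o(\|S\|)\ \text{ uniformly in }S\text{ as }n\to\infty. \tag{4.9}
$$

**LEMMA 4.4.** *We have $0<M_*<\infty$, and the following hold.*

(i) *Almost surely, $\log R_n(Y_S)\le(1/M_*+o(1))\|S\|$, uniformly over sets $S$ of size $n$.*

(ii) *For each $M'>M_*$ there is a constant $K$ such that, almost surely, for all large odd $n$ some set $S_n$ of size $n$ has $Y_{S_n}\in[-K,K]^n$ and $\log R_n(Y_{S_n})\ge\|S_n\|/M'$.*

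PROOF. Taking $G=\alpha$ shows that $M_*<\infty$. Let $Z,Z'$ be i.i.d. $G$, and let $\xi(u)$ be the upper $u$-quantile of $|Z|$. Then $w_G(u)\le2\xi(u)$ a.e., so

$$
c(G)\le\int_0^12u\,\omega(\xi(u))\,du=E\min\{\omega(|Z|),\omega(|Z'|)\}\le\Bigl(E\sqrt{\omega(|Z|)}\Bigr)^2.
$$

By the Cauchy–Schwarz inequality this is at most $\chi(G)\int\omega(|y|)\,d\alpha$. Hence $M_*>0$.

Partition the line into $(-\infty,-K)$, $(K,\infty)$ and finitely many nondegenerate intervals of length at most $\eta$. Call these cells $I_l$. Let $n_l$ be the number of $i\in S$ with $Y_i\in I_l$, and put $G_S=\sum_l(n_l/n)\,\alpha(\cdot\mid I_l)$. By the strong law, the $r$th index $i$ with $Y_i\in I_l$ is asymptotic to $r/\alpha(I_l)$. Therefore, almost surely and uniformly in $S$,

$$
\|S\|\ge\sum_l\frac{n_l^2}{2\alpha(I_l)}-o(n^2)=\frac{n^2}2\chi(G_S)-o(n^2). \tag{4.10}
$$

Equality holds up to $o(n^2)$ when $S$ uses the earliest indices in each cell.

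For $(j-1)/n<u<j/n$, the quantiles $G_S^{-1}(u)$ and $G_S^{-1}(1-u)$ lie in the cells containing the $j$th smallest and $j$th largest coordinates of $Y_S$. So $w_j([Y_S]_K)\le w_{G_S}(u)+2\eta$ for $j<n/2$. By (3.2) and (4.10),

$$
\sum_{j<n/2}(j-1)\kappa\bigl(w_j([Y_S]_K)\bigr)\le n^2c(G_S)+\tfrac14L\eta n^2\le\bigl(1/M_*+L\eta+o(1)\bigr)\|S\|.
$$

By the strong law and (4.9), the last sum in Lemma 4.3(i) is at most

$$
\sum_{i'\in S}\sum_{i=1}^{i'}\zeta_K(Y_i)=\Bigl(\int\zeta_K\,d\alpha+o(1)\Bigr)\|S\|.
$$

Letting $\eta\to0$ and $K\to\infty$ along sequences proves (i).

For (ii), choose $G$ with $\chi(G)<2M'c(G)$. This strict inequality survives conditioning $G$ on a large interval $[-K,K]$, because $\chi$ converges and Fatou's lemma applies to $c$. For small $\eta$ it also survives replacing $G$ by $\sum_lG(I_l)\alpha(\cdot\mid I_l)$. Indeed, this replacement does not increase $\chi$ and changes $c$ by at most $L\eta/4$.

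For this last $G$, let $S_n$ consist of the earliest $nG(I_l)+O(1)$ indices in each cell inside $[-K,K]$, with $n$ indices in all. The empirical distribution of $Y_{S_n}$ converges to $G$, and $\|S_n\|\sim n^2\chi(G)/2$. Lemma 4.3(ii) completes the proof. □

PROOF OF THEOREM 3.1. We use the representation of Sethuraman (1994). If $B_1,B_2,\dots$ are i.i.d. Beta$(1,M)$, independent of the $Y_i$, and $p_i=B_i\prod_{l<i}(1-B_l)$, then $\Gamma=\sum_ip_i\delta_{Y_i}$ has law $\mathbf D(M\alpha)$. The strong law gives $\log p_i=-i/M+o(i)$. By (4.9), almost surely and uniformly in $S$,

$$
\log\prod_{i\in S}p_i=-(1/M+o(1))\|S\|. \tag{4.11}
$$

(a) By (4.7), $q_n(0)\ge f(0)$, so (2.1) gives $q_n(t)\ge f(0)e^{-n\omega(|t|)}$. At least half of the coordinates of $Y_S$ are as large in absolute value as their median. Hence

$$
n\,\omega(|T_n(Y_S)|)\le2\sum_{i\in S}\omega(|Y_i|).
$$

By (3.1), $\omega(|Y_i|)=o(i)$ a.s. Also $1\ge2af(0)e^{-\omega(a)}$ for all $a>0$, so $\log(1+Y_i^2)=o(i)$ a.s. Now (4.4), (4.9) and Lemma 4.4(i) give

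$$
\log\ell_n(Y_S)\ge-(1/M_*+o(1))\|S\|, \tag{4.12}
$$

almost surely and uniformly in $S$.

Put $b_i=1/\{i(i+1)\}$, so that $\sum b_i=1$. Let $A_N$ be the event that, for all odd $n\ge N$ and all $S$ of size $n$,

$$
\prod_{i\in S}p_i\alpha'(Y_i)\le\tfrac14\,\ell_n(Y_S)\prod_{i\in S}b_i.
$$

We have $1/M>1/M_*$, the density $\alpha'$ is bounded and $\log b_i=o(i)$. So (4.11) and (4.12) show that $\Pr(A_N)\to1$.

Let $\Lambda_0=\Pr(\Gamma\in\cdot\,,A_N)$. If $n\ge N$ and $B$ is a Borel set of samples without ties, then, summing over distinct indices,

$$
\begin{aligned}
\int\Gamma^n(B)\,\Lambda_0(d\Gamma)&=\sum_{i_1,\dots,i_n}E\bigl[1_{A_N}\,p_{i_1}\cdots p_{i_n}\,1_B(Y_{i_1},\dots,Y_{i_n})\bigr]\\
&\le\frac14\sum_{i_1,\dots,i_n}b_{i_1}\cdots b_{i_n}\int_B\ell_n\ \le\ \frac14\int_B\ell_n.
\end{aligned}
$$

Thus Lemma 4.2 applies. As $N\to\infty$, both the mass removed from $\mathbf D(M\alpha)$ and the mass of $\Lambda_1$ tend to zero. The resulting priors therefore converge to $\mathbf D(M\alpha)$ in total variation.

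(b) Choose $M'\in(M_*,M)$ and take $K$ from Lemma 4.4(ii). Let $J_n(\Gamma)$ be the integral of $R_n$ with respect to $\Gamma^n$ over the samples in $[-K,K]^n$ without ties. Then $J_n(\Gamma)\ge R_n(Y_{S_n})\prod_{i\in S_n}p_i$, and (4.11) gives

$$
\liminf n^{-2}\log J_n(\Gamma)\ge\tfrac12(1/M'-1/M)>0\quad\text{a.s. }[\mathbf D(M\alpha)].
$$

Now suppose that the location model with prior $\Lambda$ matches at all odd $n\ge N$. Apply Lemma 4.1 with $K+1$ and restrict the expectation to $|\theta|\le1$. Since $R_n$ is translation invariant,

$$
\int_{-1}^1\pi(\theta)\,d\theta\int J_n\,d\Lambda\le\bar R_N(K+1)\{C(K+1)n^2\}^n.
$$

Here $\bar R_N(K+1)<\infty$ by (4.8). Markov's inequality and the Borel–Cantelli lemma give $\limsup n^{-2}\log J_n(\Gamma)\le0$ a.s. $[\Lambda]$. The two priors are thus carried by disjoint sets. □
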